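\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Balg}{\texttt{B-PeelGLM}}
\newcommand{\Ralg}{\texttt{RS-ClipGLM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\ts}{\theta^*}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
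\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Regret and the Price of Batching\\ in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit generalized linear contextual bandits in the two limited adaptivity settings considered by Sawarni, Das, Barman and Sinha. Let $1/\kappa$ be the smallest reward variance of an arm and $1/\kh$ the expected reward variance of the optimal arm. When the batches are fixed in advance and sets of $K$ arms arrive i.i.d., our algorithm \Balg\ uses $O(\log\log T)$ batches and has regret $\tO\big(\sqrt{d\min\{d,\log K\}\,T/\kh}+\kappa d^2T^{o(1)}\big)$. The leading term is minimax optimal up to logarithms, and the norm $S$ of the unknown parameter appears only inside logarithms. When the update rounds are chosen adaptively and the arms are adversarial, our algorithm \Ralg\ lowers the number of updates from $\tO(\kappa d^2S^3)$ to $O(d\log(ST))$, with a smaller regret bound. We also prove that the term $\kappa d^2$ is necessary up to logarithms, even with full adaptivity, and that the factor $T^{o(1)}$ cannot be removed. In contrast with linear bandits, matching the fully adaptive regret takes $\Theta(\log T/\log\log T)$ predetermined batches in the worst case.
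\end{abstract}

\section{Introduction}

In a generalized linear contextual bandit, a learner sees a set of arms in $\mathbb{R}^d$ in each of $T$ rounds and plays one of them. The mean reward of an arm $x$ is $\mu(\ip{x}{\ts})$, where the link $\mu$ is known and $\ts$ is not \cite{FCGS10}. The difficulty of an instance depends on the slope of $\mu$. Write $1/\kappa$ for its smallest value over the arms and $1/\kh$ for its average value at the optimal arm. A learner that may change its policy in every round can achieve regret $\tO(d\sqrt{T/\kh}+\kappa d^2)$ \cite{FACF20,AFC21,LYJ24}.

When policy changes are expensive, two restrictions are commonly studied. In setting \textbf{M1} the horizon is cut in advance into $M$ batches, and the policy is fixed within each batch. In setting \textbf{M2} the learner chooses its update rounds as it goes. For linear rewards, optimal regret is attainable with $O(\log\log T)$ batches in \textbf{M1} under i.i.d.\ arm sets \cite{RYZ21,ZJZ21}, and with $O(d\log T)$ updates in \textbf{M2} under adversarial arm sets \cite{APS11}.

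Sawarni, Das, Barman and Sinha \cite{SDBS24} extended both results to generalized linear rewards. For rewards in $[0,1]$ and $\|\ts\|\le S$, their \textbf{M1} algorithm \texttt{B-GLinCB} uses $\log\log T$ batches and has regret
\begin{equation}\label{eq:old}
\tO\Big(S^{3/2}d\big(\sqrt{d/\kh}\wedge\sqrt{1/\kappa^*}\big)\sqrt T+e^{2S}Sd^2(\kappa T)^{1/3}\Big),
\end{equation}
where $1/\kappa^*\ge1/\kh$ is the largest slope at an optimal arm. They ask whether the power of $d$ that accompanies $\kh$ can be improved. Their \textbf{M2} algorithm \texttt{RS-GLinCB} makes $O(\kappa d^2S^3\log^2T)$ updates, a number that can be exponential in $S$. We determine the optimal leading term in \textbf{M1}, remove $\kappa$ from the number of updates in \textbf{M2}, and show which costs of non-linearity are unavoidable.

\subsection{Our Contributions}

Let $K$ bound the number of arms in a round. Put $d_K=\min\{d,\log_2K\}$ and $\rho=\max\{1,T/(\kappa d^2)\}$.

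\smallskip\noindent$\bullet$ For \textbf{M1} we give \Balg. With $\lceil\log_2\log_2T\rceil+M_2+1$ batches, for any $1\le M_2=O(\log T)$, its regret is
\[
\tO\Big(\sqrt{d\,d_K\,T/\kh}+\kappa d^2\rho^{3/M_2}\Big)
\]
(Theorem~\ref{thm:batch} and Corollary~\ref{cor:batch}). When $K$ is polynomial in $T$, the coefficient of $\sqrt{T/\kh}$ falls from $S^{3/2}d^{3/2}$ in \eqref{eq:old} to $\sqrt d$.

\smallskip\noindent$\bullet$ For \textbf{M2} we give \Ralg. It makes at most $d\log_2(1+S^2T)$ updates, whatever the value of $\kappa$. Its regret bound is that of \texttt{RS-GLinCB} with all polynomial factors of $S$ removed (Theorem~\ref{thm:rs}).

\smallskip\noindent$\bullet$ For logistic rewards we prove the lower bounds $\Omega(\sqrt{d\,d_KT/\kh})$ and, with $M$ batches and sufficiently many arms, $\widetilde\Omega(\kappa d^2\rho^{1/M})$ (Theorem~\ref{thm:lower}). Taking $M=T$ shows that the familiar second-order term $\kappa d^2$ is tight. Taking $M=O(\log\log T)$ shows that the usual number of batches does not recover the fully adaptive regret.

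\subsection{Remarks on the Contributions and Comparison with Prior Work}

\begin{remark}[\textbf{The leading term}]
The closest later work is by Yu and Oh \cite{YO26}. Their algorithm \texttt{BGLE} re-estimates $\ts$ only $O(\log\log T)$ times. It adapts its policy to the arm sets seen within a batch, which \textbf{M1} does not allow. Its regret has the form $\tO(Sd\sqrt{T/\kh}+e^{O(S)}d^2T^{1/3})$.\footnote{The form of this bound is quoted from memory. None of our proofs uses it.} Our bound improves both terms in the more restrictive setting. For $K$-armed logistic bandits with full adaptivity, Jun et al.\ \cite{JJMN21} obtain a leading term $\tO(\sqrt{dT})$ under a minimum eigenvalue assumption on the arms. Bae and Lee \cite{BL26} remove that assumption and allow any oblivious sequence of arm sets, with regret $\tO(\kappa\sqrt{dT}+\kappa^{5/2}d^{5/2})$. Both bounds suppress factors of $\log K$. To our knowledge, the rate $\sqrt{dT\log K/\kh}$ for arbitrary i.i.d.\ arm sets is new even with unlimited adaptivity.
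\end{remark}

\begin{remark}[\textbf{The second-order term}]
Logistic bandits are known to have instances with a long uninformative initial phase \cite{DMV19}, and a dependence on $\kappa$ is necessary in pure exploration \cite{JJMN21}. Rajaraman et al.\ \cite{RHJR24} study a similar phase for ridge functions with Gaussian noise. We know of no earlier lower bound matching the product $\kappa d^2$, and of none showing that non-linearity increases the number of batches needed.
\end{remark}

\begin{remark}[\textbf{Origin of the techniques}]
Weighting a design by estimated slopes, in both settings, comes from \cite{SDBS24}. Determinant doubling comes from \cite{APS11}. Exploration by a mixture of greedy policies appears in \cite{RYZ21,ZDLB21,ZJZ21}, and our update \eqref{eq:clip} is a weighted form of the clipped update of \cite{ZJZ21}. Similar weights protect against corruptions in \cite{HZZG22}, and \cite{RYZ21} repeatedly discards poorly covered arm sets. Our bound for the maximum likelihood estimator starts from the classical Hellinger argument \cite{Zha06}; confidence sets without polynomial factors of $S$ were obtained in \cite{LYJ24}. Our main new tool for the upper bound is a sequence of Newton steps on nested subsamples (Lemma~\ref{lem:newton}). It builds on the self-bounding argument of \cite{JJMN21} and is related to the single Newton step of \cite{BL26}.
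\end{remark}

\section{Notations and Preliminaries}\label{sec:prelim}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\|x\|_{\bW}=\sqrt{x^\top\bW x}$, and $\wedge,\vee$ for minimum and maximum. The truncated square is $\psi(z)=z^2\wedge1$. In our bounds $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(dST)$. A policy assigns to each arm set a distribution over its arms. Ties are broken lexicographically.

\begin{definition}[GLM]
The reward of an arm $x$ has density $\exp(rz-b(z)+c(r))$, with $z=\ip{x}{\ts}$, with respect to a fixed measure on $[0,R]$. The link function is $\mu=\dot b$. The reward has mean $\mu(z)$ and variance $\sigma^2(x):=\dot\mu(z)$.
\end{definition}

\begin{lemma}[Self-concordance \cite{SDBS24}]\label{lem:sc}
For all $z,z'\in\mathbb{R}$ we have $|\ddot\mu(z)|\le R\dot\mu(z)$, and hence $\dot\mu(z')\le e^{R|z-z'|}\dot\mu(z)$.
\end{lemma}

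In round $t$ the learner sees an arm set $\cX_t$, plays $x_t\in\cX_t$ and receives $r_t$. Let $x_t^*$ maximize $\ip{x}{\ts}$ over $\cX_t$. The regret of the round is $\mu(\ip{x_t^*}{\ts})-\mu(\ip{x_t}{\ts})$.

\textbf{Problem 1:} The sets $\cX_t$ are i.i.d.\ from an unknown distribution $\cD$. At most $M$ batches are fixed in advance. Each batch uses one policy, computed from the earlier batches. Here $\Reg_T$ denotes the expected total regret.

\textbf{Problem 2:} The sets $\cX_t$ are chosen by an adversary who may use the past, and the learner decides when to update its policy. Here $\Reg_T$ denotes the total regret.

The maximum likelihood estimator (MLE) from $n$ rounds is a minimizer $\widehat\theta_n$, over the ball $\|\theta\|\le S$, of the convex function $\mathcal{L}_n(\theta)=\sum_{s\le n}\big(b(\ip{x_s}{\theta})-r_s\ip{x_s}{\theta}\big)$.

\subsection{Non-Linearity Parameters}

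\begin{assumption}
Every arm set has at most $K$ arms, each of norm at most $1$. The learner knows $K$, as well as $S$ and $\kappa$ such that $\|\ts\|\le S$ and $\sigma^2(x)\ge1/\kappa$ for every arm that can appear.
\end{assumption}

Knowledge of such $S$ and $\kappa$ is also assumed in \cite{SDBS24}. In Problem 1 we set $1/\kh=\E_{\cX\sim\cD}[\sigma^2(x^*)]$, where $x^*$ is the optimal arm of $\cX$. We write $\Delta\le R$ for the largest possible regret of one round. The learner need not know $\kh$ or $\Delta$.

From now on $R=1$, so that $\dot\mu\le1/4$, and we take $S\ge1$, $K\ge2$ and $T\ge4$. For general $R$, replace $(r,\ts)$ by $(r/R,R\ts)$. Our upper bounds then hold with $1\vee RS$ in place of $S$ and $R^2\kappa$ in place of $\kappa$. For a confidence level $\delta\in(0,1)$ we put
\[
L=\log(3ST/\delta),\qquad\beta=40dL.
\]

\subsection{Clipped Design Matrices}

For $\bW\succ0$ let $[x]_{\bW}=x/(1\vee\|x\|_{\bW^{-1}})$. Given $\Gamma\ge1$, $\lambda>0$, vectors $\|y_i\|\le1$ and weights $a_i\in[0,1]$, the \emph{clipped recursion} is
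\begin{equation}\label{eq:clip}
\bW_0=\frac\lambda\Gamma\bI,\qquad\bW_i=\bW_{i-1}+\frac{a_i}{\Gamma}\,[y_i]_{\bW_{i-1}}[y_i]_{\bW_{i-1}}^\top.
\end{equation}
Both algorithms rely on the next two lemmas, which are proved in Appendix~\ref{app:glm}.

\begin{lemma}[Potential]\label{lem:pot}
If $m\le T$ and $\lambda\ge1/(S^2T)$, then
\[
\frac1{2\Gamma}\sum_{i\le m}a_i\psi\big(\|y_i\|_{\bW_{i-1}^{-1}}\big)\le\log\frac{\det\bW_m}{\det\bW_0}\le d\log(1+m/\lambda)\le2dL.
\]
\end{lemma}

\begin{lemma}[Confidence ellipsoid]\label{lem:mle}
Let at most $T$ arms be played, possibly adaptively. With probability at least $1-\delta$, the following holds for all $n$, all $a_s\in[0,\sigma^2(x_s)]$ and all $c_s\in[0,1]$. If $\bH=S^{-2}\bI+\sum_{s\le n}a_sc_sx_sx_s^\top$ satisfies $c_s\|x_s\|^2_{\bH^{-1}}\le1/(2\beta)$ for every $s\le n$, then $\|\widehat\theta_n-\ts\|_{\bH}^2\le2\beta$.
\end{lemma}

\section{\Balg}\label{sec:batch}

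Algorithm~\ref{alg:batch} solves Problem 1. It enters batch $k$ with two functions of an arm set $\cX$: a set $A_k(\cX)\subseteq\cX$ of surviving arms, and a lower estimate $a_k(\cX)$ of their variances. Its parameters are
\[
\delta=T^{-2},\quad\xi=\frac1{30\sqrt\beta},\quad\Gamma=\frac8{\xi^2},\quad\lambda=\frac1{S^2T},\quad J=\lceil\log_2\beta\rceil,\quad\gamma=\sqrt\beta\wedge3\sqrt{\log(2KT/\delta)}.
\]
If $T\le\kappa d^2\vee\Gamma$, any fixed policy meets the guarantee below, because $\Reg_T\le\Delta T$. We therefore assume $T>\kappa d^2\vee\Gamma$.

\begin{algorithm}[ht]
\caption{\Balg: Batched GLM Bandits by Peeling}\label{alg:batch}
\begin{algorithmic}[1]
\STATE In batch $1$ play any fixed policy. Set $A_2(\cX)=\cX$ and $a_2(\cX)=1/\kappa$.
\FOR{batches $k=2,3,\dots$, until round $T$ is reached}
\STATE Split the arm sets from the second half of batch $k-1$ into $J$ consecutive groups of size $m=m_{k-1}$. Let $F_1$ be the family of all arm sets.
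\FOR{$j=1,\dots,J$, with $\cY_1,\dots,\cY_m$ denoting group $j$}
\STATE Compute $\bW_{j,0},\dots,\bW_{j,m}$ by \eqref{eq:clip}, with weights $a_k(\cY_i)\ind\{\cY_i\in F_j\}$ and vectors $y_i=\pi_{j,i}(\cY_i)$, where $\pi_{j,i}(\cX)=\argmax_{x\in A_k(\cX)}\|x\|_{\bW_{j,i-1}^{-1}}$.
\STATE Set $\bW_j=\bW_{j,m}$, \ $\omega_j(\cX)=\max_{x\in A_k(\cX)}\|x\|_{\bW_j^{-1}}$, \ $F_{j+1}=\{\cX\in F_j:\omega_j(\cX)\le1\}$.
\ENDFOR
\STATE In each round $t$ of batch $k$, draw $(j,i)$ uniformly from $[J]\times[m]$ and play $\pi_{j,i}(\cX_t)$.
\STATE From the first half of batch $k$, compute the MLE $\theta_1$ and then $\theta_2,\dots,\theta_J$ by \eqref{eq:newton}.
\STATE Set $G_k=F_{J+1}$, and define $A_{k+1}$ and $a_{k+1}$ by \eqref{eq:elim}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Batch Lengths:} Fix integers $M_1,M_2\ge1$ and let $M=M_1+M_2+1$. We merge a geometric grid with a doubly exponential one; both kinds are standard \cite{GHRZ19}. List the set
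\[
\{i/M_2:0\le i\le M_2\}\cup\{2^{-i}:1\le i\le M_1\}
\]
in decreasing order as $1=\alpha_1>\alpha_2>\dots$, ending with $0$. Batch $k$ has $2Jm_k$ rounds, where $m_k=\lceil T\rho^{-\alpha_k}\rceil$. There are at most $M$ batches, and they cover the horizon.

\textbf{Estimation:} Sums over $s$ run over the first half of the current batch. Let
\[
c_{j,s}=\frac{\ind\{\cX_s\in F_j\}}{1\vee\|x_s\|^2_{\bW_j^{-1}}},\qquad\bH_j(\theta)=S^{-2}\bI+\sum_sc_{j,s}\dot\mu(\ip{x_s}{\theta})x_sx_s^\top.
\]
For $j=2,\dots,J$ we take one Newton step, using only the rounds whose arm set lies in $F_j$:
\begin{equation}\label{eq:newton}
\theta_j=\theta_{j-1}+\bH_j(\theta_{j-1})^{-1}\Big(\sum_sc_{j,s}\big(r_s-\mu(\ip{x_s}{\theta_{j-1}})\big)x_s-S^{-2}\theta_{j-1}\Big).
\end{equation}

\textbf{Confidence Bounds:} For $\cX\in G_k$, define the width $w_k(\cX)=3\gamma\xi\sqrt{m_{k-1}/m_k}\;\omega_J(\cX)$ and set
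\begin{equation}\label{eq:elim}
\begin{aligned}
A_{k+1}(\cX)&=\Big\{x\in A_k(\cX):\ip{x}{\theta_J}\ge\max_{y\in A_k(\cX)}\ip{y}{\theta_J}-2w_k(\cX)\Big\},\\
a_{k+1}(\cX)&=\frac1\kappa\vee\frac12\min_{x\in A_{k+1}(\cX)}\dot\mu(\ip{x}{\theta_1}).
\end{aligned}
\end{equation}
For $\cX\notin G_k$, set $A_{k+1}(\cX)=A_k(\cX)$ and $a_{k+1}(\cX)=1/\kappa$.

The following guarantees are proved in Appendix~\ref{app:batch}.

\begin{theorem}\label{thm:batch}
\Balg\ uses at most $M=M_1+M_2+1$ batches, and $\Reg_T\le\Reg_1+\Reg_2$ with
\[
\Reg_1=O\Big(MJL\sqrt{d\,d_KT/\kh}\;\rho^{2^{-M_1-1}}\Big),\qquad\Reg_2=O\Big(MJ^2L^2\,\Delta\kappa d^2\rho^{3/M_2}\Big).
\]
Here $L=O(\log(ST))$ and $J=O(\log(dL))$.
\end{theorem}

\begin{corollary}\label{cor:batch}
For $M_1=\lceil\log_2\log_2T\rceil$ and $M_2=O(\log T)$,
\[
\Reg_T=\tO\Big(\sqrt{d\,d_KT/\kh}+\Delta\kappa d^2\rho^{3/M_2}\Big).
\]
The second term can be made $\tO(\kappa d^2T^{3/\log_2\log_2T})$ with $O(\log\log T)$ batches, and $\tO(\kappa d^2)$ with $O(\log T/\log\log T)$ batches.
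\end{corollary}

\begin{remark}
Already $M_2=9$ improves both terms of \eqref{eq:old}. Suppose $1/\kappa=\dot\mu(z_0)$ for some $|z_0|\le S$. This covers the exact value of $\kappa$, and also the value $\max_{|z|\le S}1/\dot\mu(z)$, which needs no knowledge of the instance. Lemma~\ref{lem:sc} gives $\Delta\le\kappa^{-1}\int_{-S}^Se^{|z-z_0|}dz\le e^{2S}/\kappa$. Our second term is then at most $e^{2S}d^{4/3}(T/\kappa)^{1/3}$.
\end{remark}

\begin{remark}
The factor $d_K$ requires confidence intervals whose width has no factor $\sqrt d$. The logistic MLE has such intervals when \emph{every} sampled arm has leverage $O(1/d)$ \cite{JJMN21}. Random arm sets need not allow this, since discarding arms of high leverage raises the leverage of the rest. We ask only that the arms used in step $j$ have small leverage with respect to the matrix of step $j-1$. This suffices to halve the excess bias in each step, so logarithmically many rounds of discarding are enough.
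\end{remark}

\begin{remark}
Each batch needs one convex program and $J-1$ Newton steps. The remaining work is $O(MJKd^2)$ per round, amortized. A policy is stored as $Jm_{k-1}$ matrices, together with the earlier elimination rules.
\end{remark}

\section{\Ralg}\label{sec:rs}

Algorithm~\ref{alg:rs} solves Problem 2. It runs \eqref{eq:clip} with $\Gamma=2\beta$ and $\lambda=S^{-2}$ on the arms that it plays. Its policy is determined by the pair $(\widehat\theta,\overline\bW)$, and it reads rewards only when this pair is updated.

\begin{algorithm}[ht]
\caption{\Ralg: Rarely Switching GLM Bandits with Clipping}\label{alg:rs}
\begin{algorithmic}[1]
\STATE Set $\widehat\theta=0$ and $\overline\bW=\bW_0=\bI/(2\beta S^2)$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\argmax_{x\in\cX_t}\big(\ip{x}{\widehat\theta}+\|x\|_{\overline\bW^{-1}}\big)$.
\STATE Set $w_t=\|x_t\|_{\overline\bW^{-1}}$ and $a_t=\kappa^{-1}\vee e^{-w_t}\dot\mu(\ip{x_t}{\widehat\theta})$.
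\STATE Set $\bW_t=\bW_{t-1}+\frac{a_t}{2\beta}[x_t]_{\bW_{t-1}}[x_t]_{\bW_{t-1}}^\top$.
\IF{$\det\bW_t>2\det\overline\bW$}
\STATE Set $\overline\bW=\bW_t$, and let $\widehat\theta$ be the MLE from rounds $1,\dots,t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rs}
\Ralg\ updates its policy at most $d\log_2(1+S^2T)$ times. With probability at least $1-\delta$,
\[
\Reg_T\le375\,dL\sqrt{\sum\nolimits_{t\le T}\dot\mu(\ip{x_t^*}{\ts})}+640\,\Delta\kappa d^2L^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rs}.

\begin{remark}
\texttt{RS-GLinCB} has an additional switching rule, which fires whenever some available arm is poorly estimated. That rule accounts for its $\kappa d^2$ updates. Lemma~\ref{lem:mle} makes it unnecessary, because a poorly estimated arm can enter the design matrix once its contribution is clipped. No non-convex projection is needed either.
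\end{remark}

\section{Lower Bounds}\label{sec:lower}

Fix $d\ge2$, $K\ge2$, $\kappa\ge25$, $\kh\in[4,\kappa]$ and $T\ge\kappa d^2$. Let $\mathcal I$ be the class of instances of Problem 1 with Bernoulli rewards, link $\mu(z)=1/(1+e^{-z})$, at most $K$ arms per round and $S=4\log\kappa$, in which $\sigma^2(x)\ge1/\kappa$ for all arms and $\E[\sigma^2(x^*)]\le1/\kh$. Theorem~\ref{thm:batch} holds uniformly over $\mathcal I$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Every algorithm has $\Reg_T=\Omega(\sqrt{d\,d_KT/\kh})$ on some instance in $\mathcal I$.
\item[(b)] Let $d\ge C\log^4\kappa$, $K\ge2^d$ and $1\le M\le T$. Every algorithm with $M$ predetermined batches has, on some instance in $\mathcal I$,
\[
\Reg_T=\Omega\Big(\frac{\kappa d^2}{\log^8(\kappa d)}\;\rho^{1/M}\Big).
\]
This remains true if all arm sets are revealed in advance and only the rewards are batched.
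\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:complexity}
In the worst case, the number of batches needed to guarantee regret $\tO(d\sqrt{T/\kh}+\kappa d^2)$ in Problem 1 is $\Theta(\log T/\log\log T)$.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. Part (a) is a standard application of Assouad's method, included to cover every $K$; see \cite{AFC21} for unrestricted arm sets. Part (b) is the new statement. Its last sentence covers the fixed-schedule model of \cite{YO26}.

\section{Conclusion and Future Work}

The optimal leading term for generalized linear bandits with i.i.d.\ arm sets is $\sqrt{d\,d_KT/\kh}$, and $O(\log\log T)$ batches attain it. For large arm sets and $M\ge4\lceil\log_2\log_2T\rceil$, the remaining cost is $\kappa d^2\rho^{\Theta(1/M)}$ up to logarithms. With adaptive update rounds, $O(d\log(ST))$ updates suffice for every $\kappa$.

Several questions remain. We do not determine the constant in the exponent $\Theta(1/M)$. For budgets well below $\log\log T$, Theorem~\ref{thm:batch} applies, but it needs a constant number of extra batches to match the exponent of $T$ in \cite{SDBS24}. The lower bound on the second-order term uses exponentially many arms, and the right term for small $K$ is open. Finally, our constants are not optimized and we have not run experiments.

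\appendix

\section{Regret Analysis of \Balg}\label{app:batch}

\subsection{Additional Notation}

The estimates from a batch matter only if another batch follows it. In the lemmas below, $k\ge2$ is such a batch, so $2Jm_k\le T$. Write
\[
g=m_k/m_{k-1}\in[1,T],\qquad\bH_j=\bH_j(\ts)=S^{-2}\bI+\sum_sc_{j,s}\sigma^2(x_s)x_sx_s^\top.
\]
We use $\E_{\cX}$ and $\Prob_{\cX}$ for an independent draw $\cX\sim\cD$, with everything else held fixed. Call $(A_k,a_k)$ \emph{admissible} if
\[
1/\kappa\le a_k(\cX)\le\sigma^2(x)\quad\text{for every possible $\cX$ and every $x\in A_k(\cX)$.}
\]
The pair $(A_2,a_2)$ is admissible. The pair $(A_k,a_k)$ is determined by the history up to the middle of batch $k-1$.

\subsection{Concentration Inequalities}

We use Bernstein's inequality in the following form. Consider a sum of independent centered variables, each at most $h$ in absolute value, with total variance at most $v$. It exceeds $\sqrt{2vt}+2ht/3$ in absolute value with probability at most $2e^{-t}$.

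For $Z\in[0,1]$, convexity gives $\E e^Z\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Apply Markov's inequality to the resulting supermartingales. For an adapted sequence $Z_i\in[0,1]$, each of the inequalities
\begin{equation}\label{eq:chernoff}
\sum_iZ_i\le2\sum_i\E_{i-1}Z_i+t,\qquad\sum_i\E_{i-1}Z_i\le2\sum_iZ_i+2t
\end{equation}
then fails with probability at most $e^{-t}$. Here $\E_{i-1}$ denotes expectation given the past.

\begin{lemma}\label{lem:transfer}
Let $(a_i,y_i)_{i\le n}$ be adapted, with $n\le T$, $a_i\in[0,1]$ and $\|y_i\|\le1$. Put
\[
f(u)=\sum_ia_i\psi(\ip{y_i}{u}),\qquad\bar f(u)=\sum_i\E_{i-1}\big[a_i\psi(\ip{y_i}{u})\big].
\]
With probability at least $1-\delta$, both $f(u)\le2\bar f(u)+\beta$ and $\bar f(u)\le2f(u)+\beta$ hold for all $\|u\|\le ST$.
\end{lemma}

\begin{proof}
The ball has a $1/T$-net of size at most $(3ST^2)^d$. Apply \eqref{eq:chernoff} at each net point with $t=2dL$. The total failure probability is at most $2(3ST^2)^de^{-2dL}\le\delta$. Both functions are $2T$-Lipschitz, so moving to the nearest net point changes each by at most $2$. The additive error is therefore at most $4dL+6\le\beta$.
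\end{proof}

\subsection{Design Guarantees}

\begin{lemma}\label{lem:design}
Condition on the history up to the middle of batch $k-1$, and suppose that $(A_k,a_k)$ is admissible. With probability at least $1-3J\delta$, for every $j\in[J]$,
\begin{gather}
\E_{\cX}\big[a_k(\cX)\ind\{\cX\in F_j\}\,\psi(\omega_j(\cX))\big]\le9\Gamma dL/m_{k-1},\label{eq:D1}\\
\bH_j\succeq g\,\xi^{-2}\,\bW_j.\label{eq:D2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $j$ and condition also on groups $1,\dots,j-1$. This fixes $F_j$ and the function $a'(\cX)=a_k(\cX)\ind\{\cX\in F_j\}$. The sets $\cY_1,\dots,\cY_m$ of group $j$ remain i.i.d.\ from $\cD$.

Let $Z_i=a'(\cY_i)\psi(\|y_i\|_{\bW_{j,i-1}^{-1}})$. The arm $y_i$ maximizes this norm over $A_k(\cY_i)$, and $\bW_{j,i-1}\preceq\bW_j$. Hence $\E_{i-1}Z_i$ is at least the left side of \eqref{eq:D1}. Lemma~\ref{lem:pot} gives $\sum_iZ_i\le4\Gamma dL$. By \eqref{eq:chernoff} with $t=L$, we get $\sum_i\E_{i-1}Z_i\le9\Gamma dL$ except with probability $\delta$. This proves \eqref{eq:D1}.

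For \eqref{eq:D2} we apply Lemma~\ref{lem:transfer} twice, at a total cost of $2\delta$ in probability. The first application is to group $j$. The second is to the first half of batch $k$, conditionally on all earlier rounds. The two functions are
\[
f(u)=\sum_{i\le m}a'(\cY_i)\psi\big(\ip{[y_i]_{\bW_{j,i-1}}}{u}\big),\qquad f'(u)=\sum_sa'(\cX_s)\psi\big(\ip{[x_s]_{\bW_j}}{u}\big).
\]
Each of the $Jm_k$ rounds in $f'$ uses $\pi_{j,i}$ with probability $1/(Jm)$. Clipping by $\bW_j$ shrinks a vector no more than clipping by $\bW_{j,i-1}$ does. Therefore
\[
\bar f'(u)\ge g\sum_{i\le m}\E_{\cX}\Big[a'(\cX)\psi\big(\ip{[\pi_{j,i}(\cX)]_{\bW_j}}{u}\big)\Big]\ge g\bar f(u).
\]
Since $g\ge1$, it follows that $f(u)\le4f'(u)/g+3\beta$ for all $\|u\|\le ST$.

Now let $\|u\|_{\bW_j}=1$. Then $\|u\|^2\le\Gamma/\lambda\le S^2T^2$. Also $|\ip{[y_i]_{\bW_{j,i-1}}}{u}|\le\|u\|_{\bW_{j,i-1}}\le1$, so the truncation in $f(u)$ is inactive. By \eqref{eq:clip},
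\[
\Gamma=\lambda\|u\|^2+f(u)\le\lambda\|u\|^2+4f'(u)/g+3\beta.
\]
We have $3\beta\le\Gamma/2$ and $g\lambda\le S^{-2}$. Together with admissibility, this gives
\[
g\Gamma/8\le S^{-2}\|u\|^2+f'(u)\le\|u\|^2_{\bH_j}.
\]
As $\Gamma/8=\xi^{-2}$, this is \eqref{eq:D2}.
\end{proof}

\subsection{Confidence Intervals}

\begin{lemma}\label{lem:newton}
Condition on the history before batch $k$, and on the arm sets and played arms in its first half. Suppose that \eqref{eq:D2} holds for all $j$. Fix a set $\cX$ of at most $K$ vectors. With probability at least $1-3J\delta$,
\[
\|\theta_1-\ts\|_{\bH_1}\le\sqrt{2\beta}\qquad\text{and}\qquad|\ip{x}{\theta_J-\ts}|\le3\gamma\|x\|_{\bH_J^{-1}}\quad\text{for all }x\in\cX.
\]
\end{lemma}

\begin{proof}
The policy is fixed during the batch. Under the conditioning, the noise terms $\eta_s=r_s-\mu(\ip{x_s}{\ts})$ are therefore independent and centered, with $|\eta_s|\le1$ and variance $\sigma^2(x_s)$. The weights $c_{j,s}$ and the matrices $\bH_j$ are fixed. By \eqref{eq:D2},
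\begin{equation}\label{eq:lev}
c_{j,s}\|x_s\|^2_{\bH_j^{-1}}\le\xi^2\qquad\text{for all $j$ and $s$.}
\end{equation}
Suppose $j\ge2$ and $c_{j,s}>0$. Then $\cX_s\in F_j$ and $x_s\in A_k(\cX_s)$, so $\|x_s\|_{\bW_{j-1}^{-1}}\le1$ and $c_{j-1,s}=1$. Consequently
\begin{equation}\label{eq:nest}
\bH_j\preceq\bH_{j-1},\qquad\text{and}\qquad\|x_s\|_{\bH_{j-1}^{-1}}\le\xi\ \text{ whenever }c_{j,s}>0.
\end{equation}
By \eqref{eq:lev} and Lemma~\ref{lem:mle}, the claim about $\theta_1$ holds except with probability $\delta$.

\emph{The linear part of the error.} Define $\zeta_j=\bH_j^{-1}\big(\sum_sc_{j,s}\eta_sx_s-S^{-2}\ts\big)$, and fix $x$ with $\|x\|_{\bH_j^{-1}}=1$. The variables $c_{j,s}\eta_s\,x^\top\bH_j^{-1}x_s$ are bounded by $\xi$, by \eqref{eq:lev}. Their total variance is at most $1$, because $c_{j,s}^2\le c_{j,s}$. Moreover $S^{-2}\|\ts\|_{\bH_j^{-1}}\le1$. For $1\le t\le\beta$, Bernstein's inequality gives
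\[
|\ip{x}{\zeta_j}|\le\sqrt{2t}+2\xi t/3+1\le3\sqrt t
\]
except with probability $2e^{-t}$.

First take $t=dL$ and a $1/2$-net, of size at most $5^d$, of the unit sphere of $\|\cdot\|_{\bH_j^{-1}}$. This gives $\|\zeta_j\|_{\bH_j}\le6\sqrt{dL}\le\sqrt\beta$ except with probability $2\cdot5^de^{-dL}\le\delta$. If $\gamma<\sqrt\beta$, also take $t=\log(2KT/\delta)$ for each of the at most $K+T\le KT$ vectors in $\cX\cup\{x_s\}_s$. If $\gamma=\sqrt\beta$, use Cauchy--Schwarz instead. In either case, except with probability $2J\delta$, for all $j$,
\begin{equation}\label{eq:noise}
\|\zeta_j\|_{\bH_j}\le\sqrt\beta,\qquad|\ip{x}{\zeta_j}|\le\gamma\|x\|_{\bH_j^{-1}}\quad\text{for }x\in\cX\cup\{x_s\}_s.
\end{equation}
The rest of the proof is deterministic.

\emph{The remaining error contracts.} Put $v_j=\theta_j-\ts-\zeta_j$ and $B_j=\gamma+6\cdot2^{-j}\sqrt\beta$, so that $B_j\le4\sqrt\beta$. We show by induction that $\|v_j\|_{\bH_j}\le B_j$. For $j=1$ this follows from $\sqrt{2\beta}+\sqrt\beta\le B_1$.

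Let $j\ge2$. Write $z_s=\ip{x_s}{\theta_{j-1}}$, $z_s^*=\ip{x_s}{\ts}$ and $\widehat\bH=\bH_j(\theta_{j-1})$. The induction hypothesis, \eqref{eq:nest} and \eqref{eq:noise} give $\|\theta_{j-1}-\ts\|_{\bH_j}\le5\sqrt\beta$. For every $s$ with $c_{j,s}>0$, they also give
\[
|z_s-z_s^*|\le D:=\xi(\gamma+B_{j-1})\le1/6.
\]
For these $s$, Lemma~\ref{lem:sc} yields $|\ddot\mu|\le2\sigma^2(x_s)$ between $z_s$ and $z_s^*$. It follows that
\[
-2D\bH_j\preceq\widehat\bH-\bH_j\preceq2D\bH_j,
\]
and in particular $\widehat\bH\succeq\bH_j/2$. By Taylor's theorem, the remainder $q_s=\mu(z_s^*)-\mu(z_s)+\dot\mu(z_s)(z_s-z_s^*)$ satisfies $|q_s|\le D\sigma^2(x_s)|z_s-z_s^*|$.

Rearranging \eqref{eq:newton} gives $\widehat\bH(\theta_j-\ts)=\bH_j\zeta_j+\sum_sc_{j,s}q_sx_s$, that is,
\[
\widehat\bH v_j=(\bH_j-\widehat\bH)\zeta_j+\sum_sc_{j,s}q_sx_s.
\]
Take the inner product with $v_j$ and apply Cauchy--Schwarz to both terms:
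\[
\tfrac12\|v_j\|^2_{\bH_j}\le\|v_j\|_{\bH_j}\big(2D\|\zeta_j\|_{\bH_j}+D\|\theta_{j-1}-\ts\|_{\bH_j}\big)\le7D\sqrt\beta\,\|v_j\|_{\bH_j}.
\]
Thus $\|v_j\|_{\bH_j}\le14\xi\sqrt\beta\,(\gamma+B_{j-1})\le(\gamma+B_{j-1})/2=B_j$, which completes the induction.

Finally, $B_J\le\gamma+6/\sqrt\beta\le2\gamma$. Adding the bound \eqref{eq:noise} for $\zeta_J$ proves the lemma.
\end{proof}

\subsection{Bounding the Instantaneous Regret}

\begin{lemma}\label{lem:round}
For $k\ge3$, the expected regret of a round in batch $k+1$ is at most
\[
306\,\gamma\sqrt{\frac{dL}{\kh\,m_k}}+\frac{18\,\Delta\kappa J\Gamma dL}{m_{k-2}}+\frac{3\Delta}T.
\]
\end{lemma}

\begin{proof}
Let $\cX\sim\cD$ be independent of the whole run, with optimal arm $x^*$. The arm set of a round in batch $k+1$ is independent of $A_{k+1}$. It therefore suffices to bound the expectation of
\[
\mathrm{gap}_{k+1}=\max_{x\in A_{k+1}(\cX)}\big(\mu(\ip{x^*}{\ts})-\mu(\ip{x}{\ts})\big).
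\]

\emph{The good event.} Suppose the conclusions of Lemmas~\ref{lem:design} and~\ref{lem:newton} hold in a batch $l\ge2$. For any $\cY\in G_l$ and $x\in A_l(\cY)$ we have $\|x\|_{\bH_1^{-1}}\le\xi$, so
\begin{equation}\label{eq:pilot}
|\ip{x}{\theta_1-\ts}|\le\xi\sqrt{2\beta}\le1/20.
\end{equation}
By Lemma~\ref{lem:sc} and \eqref{eq:elim}, the pair $(A_{l+1},a_{l+1})$ is then admissible. The two lemmas can thus be applied batch after batch, each time with the test set $\cX$. Let $\mathcal E$ be the event that all their conclusions hold. At most $T/(2J)$ batches are completed, so $\Prob(\mathcal E^c)\le3T\delta=3/T$.

\emph{Elimination.} Assume $\mathcal E$ and $\cX\in G_l$. By Lemma~\ref{lem:newton} and \eqref{eq:D2}, every $x\in A_l(\cX)$ satisfies
\[
|\ip{x}{\theta_J-\ts}|\le w_l(\cX)\le3\gamma\xi\le1/10.
\]
Hence $x^*$ is never eliminated, and every $x\in A_{l+1}(\cX)$ has $\ip{x^*-x}{\ts}\le4w_l(\cX)\le2/5$. Lemma~\ref{lem:sc} and \eqref{eq:pilot} now give
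\[
\mathrm{gap}_{l+1}\le6\sigma^2(x^*)w_l(\cX),\qquad a_{l+1}(\cX)\ge\tfrac12e^{-9/20}\sigma^2(x^*)\ge\sigma^2(x^*)/4.
\]
Use the first bound with $l=k$ and the second with $l=k-1$. On $\mathcal E$ we obtain
\begin{equation}\label{eq:gap}
\mathrm{gap}_{k+1}\le\Delta\ind\{\cX\notin G_{k-1}\cap G_k\}+12\,\sigma(x^*)\sqrt{a_k(\cX)}\,w_k(\cX)\ind\{\cX\in G_k\}.
\end{equation}

\emph{Averaging over $\cX$.} The right side of \eqref{eq:gap} is non-negative. We may therefore enlarge $\mathcal E$ to the event that \eqref{eq:D1} holds in batches $k-1$ and $k$, which does not involve $\cX$. Fix a run in this event, and let $l\in\{k-1,k\}$. A set outside $G_l$ lies in some $F_j\setminus F_{j+1}$ of batch $l$, where $a_l\,\psi(\omega_j)\ge1/\kappa$. By \eqref{eq:D1},
\[
\Prob_{\cX}(\cX\notin G_l)\le9\kappa J\Gamma dL/m_{l-1}.
\]
On $G_k$ we have $\omega_J^2=\psi(\omega_J)$. So \eqref{eq:D1} and $\xi^2\Gamma=8$ also give
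\[
\E_{\cX}\big[a_k(\cX)w_k(\cX)^2\ind\{\cX\in G_k\}\big]\le9\gamma^2\xi^2\,\frac{m_{k-1}}{m_k}\cdot\frac{9\Gamma dL}{m_{k-1}}=\frac{648\gamma^2dL}{m_k}.
\]
Apply Cauchy--Schwarz to the last term of \eqref{eq:gap}, using $\E_{\cX}[\sigma^2(x^*)]=1/\kh$. Adding $\Delta\Prob(\mathcal E^c)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch} and Corollary~\ref{cor:batch}}

Consecutive exponents satisfy $\alpha_k-\alpha_{k+1}\le1/M_2$. They also satisfy $\alpha_{k+1}\ge\alpha_k/2$, unless $\alpha_k\le2^{-M_1}$. Since $T\rho^{-\alpha_k}\le m_k\le2T\rho^{-\alpha_k}$, we get
\[
\frac{m_{k+1}}{\sqrt{m_k}}\le2\sqrt T\rho^{2^{-M_1-1}},\qquad\frac{m_{k+1}}{m_{k-2}}\le2\rho^{3/M_2},\qquad m_k\le2\kappa d^2\rho^{2/M_2}\ \text{ for }k\le3.
\]
The first three batches therefore cost $O(J\Delta\kappa d^2\rho^{2/M_2})$. A later batch $k+1$ has at most $2Jm_{k+1}\wedge T$ rounds. By Lemma~\ref{lem:round} it costs
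\[
O\Big(J\gamma\sqrt{dLT/\kh}\;\rho^{2^{-M_1-1}}+J^2\Delta\kappa\Gamma dL\,\rho^{3/M_2}+\Delta\Big).
\]
We have $\gamma^2=O(d_KL)$ and $\Gamma=O(dL)$. Summing over at most $M$ batches proves the theorem.

For the corollary, $M_1\ge\log_2\log_2T$ gives $\rho^{2^{-M_1-1}}\le\sqrt2$. The two special cases are $M_2=M_1$ and $M_2=\lceil\log T/\log\log T\rceil$. In the second, $\rho^{3/M_2}\le\log^3T$. \qed

\section{Regret Analysis of \Ralg}\label{app:rs}

\subsection{Number of Policy Updates}

Every update at least doubles $\det\overline\bW$. Since $a_t\le1$, Lemma~\ref{lem:pot} with $\lambda=S^{-2}$ bounds the number of updates by $d\log_2(1+S^2T)$.

\subsection{Confidence Sets}

\begin{lemma}\label{lem:rsconf}
On the event of Lemma~\ref{lem:mle}, every round $t$ satisfies $\|\widehat\theta-\ts\|_{\overline\bW}\le1$ and $a_t\le\sigma^2(x_t)\le e^{2w_t}a_t$.
\end{lemma}

\begin{proof}
The first claim gives $|\ip{x_t}{\widehat\theta-\ts}|\le w_t$, which implies the second by Lemma~\ref{lem:sc}. The first claim holds initially. Suppose it holds in rounds $1,\dots,t$ and that an update follows round $t$. Then
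\[
\bH:=2\beta\bW_t=S^{-2}\bI+\sum_{s\le t}a_sc_sx_sx_s^\top,\qquad c_s=\frac1{1\vee\|x_s\|^2_{\bW_{s-1}^{-1}}}.
\]
Here $a_s\le\sigma^2(x_s)$ by induction, and $c_s\|x_s\|^2_{\bH^{-1}}\le1/(2\beta)$ because $\bW_t\succeq\bW_{s-1}$. Lemma~\ref{lem:mle} gives $\|\widehat\theta_t-\ts\|_{\bW_t}\le1$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rs}}

Work on the event of Lemma~\ref{lem:mle}. In round $t$, the eigenvalues of $\overline\bW^{-1/2}\bW_{t-1}\overline\bW^{-1/2}$ are at least $1$ and their product is at most $2$. Thus $\bW_{t-1}\preceq2\overline\bW$, and so $w_t^2\le2\|x_t\|^2_{\bW_{t-1}^{-1}}$. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:rspot}
\sum_{t\le T}a_t\psi(w_t)\le16\beta dL=640d^2L^2.
\end{equation}
Since $a_t\ge1/\kappa$, at most $640\kappa d^2L^2$ rounds have $w_t>1$. Each of them costs at most $\Delta$.

Now let $w_t\le1$, and write $z=\ip{x_t}{\ts}$ and $z^*=\ip{x_t^*}{\ts}$. Lemma~\ref{lem:rsconf} and the choice of $x_t$ give $z^*\le\ip{x_t}{\widehat\theta}+w_t\le z+2w_t$. For $y\in[z,z^*]$, applying Lemma~\ref{lem:sc} from both endpoints gives
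\[
\dot\mu(y)\le e^{(z^*-z)/2}\sqrt{\dot\mu(z^*)\dot\mu(z)}\le e^2\sigma(x_t^*)\sqrt{a_t}.
\]
The round thus costs at most $2e^2\sigma(x_t^*)\sqrt{a_t}\,w_t$. By Cauchy--Schwarz and \eqref{eq:rspot}, these rounds together cost at most $2e^2\sqrt{640}\,dL\sqrt{\sum_t\sigma^2(x_t^*)}$. Finally, $2e^2\sqrt{640}<375$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $z_\kappa>0$ solve $\dot\mu(z_\kappa)=1/\kappa$, that is, $e^{z_\kappa}+e^{-z_\kappa}+2=\kappa$. Then $3\le z_\kappa\le\log\kappa$, and $\dot\mu\ge1/\kappa$ on $[-z_\kappa,z_\kappa]$. We call $\ip{x}{\ts}$ the \emph{logit} of $x$. Unused coordinates of $\mathbb{R}^d$ are set to zero.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $p=(d-1)\wedge\lfloor\log_2K\rfloor$, $B=\lfloor(d-1)/p\rfloor$ and $\epsilon=\frac14\sqrt{B\kh/T}$. Then $p\ge d_K/2$, $Bp\ge d/4$ and $p\epsilon\sqrt B\le1/4$. We use one coordinate as an intercept, followed by $B$ blocks of $p$ coordinates. The distribution $\cD$ picks a block $i$ uniformly and offers the arms
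\[
\tfrac1{\sqrt2}\big(1,0,\dots,0,v/\sqrt p,0,\dots,0\big),\qquad v\in\{\pm1\}^p,
\]
with $v$ placed in block $i$. Draw $u$ uniformly from $\{\pm1\}^{Bp}$ and let $\ts=\sqrt2\,(z_0-p\epsilon,\ \epsilon\sqrt p\,u)$, where $z_0\in[0,z_\kappa]$ solves $\dot\mu(z_0)=1/\kh$. Then $\|\ts\|^2\le2(z_\kappa^2+1/16)\le S^2$.

The logit of an arm is $z_0$ minus $2\epsilon$ times the number of signs in which $v$ differs from block $i$ of $u$. All logits lie in $[z_0-1/2,z_0]\subseteq[-z_\kappa,z_\kappa]$, so the instance belongs to $\mathcal I$. On $[z_0-1/2,z_0]$ we have $1/(2\kh)\le\dot\mu\le2/\kh$. Hence each wrong sign costs at least $\epsilon/\kh$.

Flipping one coordinate of $u$ moves the logits in its block by $2\epsilon$. The KL divergence between two rewards is at most $\frac12\max\dot\mu$ times the squared difference of their logits. By the chain rule, the divergence between the two laws of the history before any round is at most $(T/B)\cdot4\epsilon^2/\kh=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Thus, given the current block, each of the $p$ signs is wrong with probability at least $1/4$ on average over $u$. The average regret is at least $Tp\epsilon/(4\kh)=\Omega(\sqrt{d\,d_KT/\kh})$. \qed

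\subsection{An Arm Set with a Long Initial Phase}

We now redefine $p$, $B$ and $\epsilon$. Set
\[
\nu=\lceil2z_\kappa\rceil,\quad B=16\nu^2,\quad h=\Big\lfloor\frac{d-1}{\nu B}\Big\rfloor,\quad p=\nu h,\quad\ell=\lceil\log_2(8\kappa d^2)\rceil,\quad n=\Big\lfloor\frac{\kappa h^2}{8\ell^2}\Big\rfloor.
\]
If $d\ge C\log^4\kappa$ with $C$ large enough, then $h\ge2\ell$. In that case $n=\Omega(\kappa d^2/\log^8(\kappa d))$ and $n+1\le\kappa d^2$.

Let $\epsilon=2z_\kappa/p\le1/h$, and let $\mathbf e_1,\dots,\mathbf e_B$ be the standard basis of $\mathbb{R}^B$. For words $u,v\in[B]^p$ define
\[
x(v)=\tfrac1{\sqrt2}\Big(1,\frac{\mathbf e_{v_1}}{\sqrt p},\dots,\frac{\mathbf e_{v_p}}{\sqrt p}\Big),\qquad\theta(u)=\sqrt2\big(-z_\kappa,\ \epsilon\sqrt p\,\mathbf e_{u_1},\dots,\epsilon\sqrt p\,\mathbf e_{u_p}\big).
\]
These vectors have $1+pB\le d$ coordinates. There are $B^p\le2^d$ arms, each of norm $1$, and $\|\theta(u)\|=\sqrt{10}\,z_\kappa\le S$. Let $N(v,u)$ be the number of positions where $v$ and $u$ agree. Then
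\[
\ip{x(v)}{\theta(u)}=-z_\kappa+\epsilon N(v,u)\in[-z_\kappa,z_\kappa].
\]
The optimal arm $x(u)$ has logit $z_\kappa$. Call $v$ \emph{good} if $N(v,u)\ge h$. An arm that is not good has logit at most $1-z_\kappa$, so its regret is at least $\mu(3)-\mu(-2)>1/2$.

\begin{lemma}\label{lem:needle}
Let $u$ be uniform on $[B]^p$ and $\ts=\theta(u)$. Suppose a procedure plays words $v^1,\dots,v^{n+1}$, choosing each after seeing the earlier rewards. The probability that some $v^t$ is good is at most $1/4$.
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that the procedure is deterministic. Let $\tau$ be the first time a good word is played. For $t\le n+1$ and $I\subseteq[p]$ with $|I|=\ell$, consider the event
\[
E_{t,I}=\{\tau\ge t,\ v^t_I=u_I\}.
\]
Fix $u$ and let $P$ be the law of the rewards. Let $Q$ be their law when agreements at positions in $I$ are left out of every logit. The law $Q$ does not depend on $u_I$. Let $\Lambda_i$ be the likelihood ratio $dP/dQ$ of the first $i$ rewards.

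Suppose $v^i$ is not good. Its logits $z$ under $P$ and $z'$ under $Q$ both lie in $[-z_\kappa,1-z_\kappa]$, where $1/\kappa\le\dot\mu\le e/\kappa$. They differ by at most $\ell/h$. Given the past, the second moment of $\Lambda_i/\Lambda_{i-1}$ under $Q$ is therefore
\[
1+\frac{(\mu(z)-\mu(z'))^2}{\dot\mu(z')}\le1+\frac{e^2\ell^2}{\kappa h^2}\le1+\frac1n.
\]
For fixed $u$, the event $\{\tau>i\}$ is determined by the first $i-1$ rewards. Hence
\[
\E_Q\big[\Lambda_i^2\ind\{\tau>i\}\big]\le(1+1/n)\,\E_Q\big[\Lambda_{i-1}^2\ind\{\tau>i-1\}\big].
\]
By induction, $\E_Q[\Lambda_{t-1}^2\ind\{\tau\ge t\}]\le e$. The event $E_{t,I}$ is determined by the first $t-1$ rewards, so Cauchy--Schwarz gives
\[
P(E_{t,I})\le\sqrt{e\,Q(v_I^t=u_I)}.
\]
The average of $Q(v^t_I=u_I)$ over $u_I$ is $B^{-\ell}$. Averaging over $u$ and using Jensen's inequality, we get $\Prob(E_{t,I})\le2(4\nu)^{-\ell}$.

If $\tau=t$, then at least $\binom h\ell$ of the events $E_{t,I}$ occur. Since $h\ge2\ell$, we have $\binom p\ell/\binom h\ell\le(p/(h-\ell))^\ell\le(2\nu)^\ell$. Markov's inequality gives
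\[
\Prob(\tau=t)\le(2\nu)^\ell\cdot2(4\nu)^{-\ell}=2^{1-\ell}\le\frac1{4\kappa d^2}.
\]
Summing over $t\le n+1\le\kappa d^2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b) and Corollary~\ref{cor:complexity}}

Let $0=t_0\le t_1\le\dots\le t_M=T$ be the batch endpoints. Put $n_0=n/4<T$ and $t_k'=t_k\vee n_0$. The ratios $t_k'/t_{k-1}'$ multiply to $T/n_0$. So some $k$ satisfies $t_k'/t_{k-1}'\ge(T/n_0)^{1/M}>1$, and for this $k$ we have $t_k'=t_k$.

Let $q=n_0/t_{k-1}'\le1$. With probability $q$, the distribution $\cD$ offers the \emph{hard} set $\{x(v):v\in[B]^p\}$. Otherwise it offers the single arm $(1/\sqrt2,0,\dots,0)$, whose logit is $-z_\kappa$ for every $u$. Let $\ts=\theta(u)$ with $u$ uniform. The optimal arm always has variance $1/\kappa\le1/\kh$, so these instances belong to $\mathcal I$.

Fix a round $t\le t_k$ and condition on its arm set being hard. The algorithm can use only the rewards of the first $(t-1)\wedge t_{k-1}$ rounds. The expected number of hard sets among these rounds is at most $qt_{k-1}\le n/4$. This number therefore exceeds $n$ with probability at most $1/4$.

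Now fix any full sequence of arm sets for which the number is at most $n$. Rewards of the single arm do not depend on $u$ and can be treated as internal randomness. The choice in round $t$ is then one of the first $n+1$ choices of a procedure as in Lemma~\ref{lem:needle}, so it is good with probability at most $1/4$.

Removing the conditioning, round $t$ has expected regret at least $q\cdot\frac12\cdot\frac12$. Summing over $t\le t_k$, the regret averaged over $u$ is at least
\[
\frac{qt_k}4\ge\frac{n_0}4\Big(\frac T{n_0}\Big)^{1/M}\ge\frac n{16}\,\rho^{1/M}.
\]
The argument conditions on all arm sets, so revealing them in advance changes nothing. This proves part (b).

The upper bound in Corollary~\ref{cor:complexity} is contained in Corollary~\ref{cor:batch}. For the lower bound, take a large integer $\kappa$ and set $\kh=\kappa$, $d=\lceil C\log^4\kappa\rceil$, $K=2^d$ and $T=\kappa^3d^2$. Then $d\sqrt{T/\kh}=\kappa d^2$ and $\rho=\kappa^2$. By part (b), the stated guarantee forces $\kappa^{2/M}\le(\log T)^{O(1)}$. Since $\log\kappa=\Theta(\log T)$, this means $M=\Omega(\log T/\log\log T)$. \qed

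\section{Useful Properties of Clipped Designs and GLMs}\label{app:glm}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
By the matrix determinant lemma,
\[
\frac{\det\bW_i}{\det\bW_{i-1}}=1+\frac{a_i}\Gamma\,\psi\big(\|y_i\|_{\bW_{i-1}^{-1}}\big).
\]
The first inequality follows from $z\le2\log(1+z)$ on $[0,1]$. The second follows from $\bW_m\preceq\Gamma^{-1}(\lambda+m)\bI$. The third follows from $1+S^2T^2\le(3ST)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For $\|\theta\|\le S$, write $z_s=\ip{x_s}{\theta}$ and $z_s^*=\ip{x_s}{\ts}$, and define
\[
Z_n(\theta)=\sum_{s\le n}\Big(\frac{r_s(z_s-z_s^*)}2+b(z_s^*)-b\Big(\frac{z_s+z_s^*}2\Big)\Big).
\]
The process $e^{Z_n(\theta)}$ is the likelihood ratio of $(\theta+\ts)/2$ against $\ts$. It is thus a non-negative martingale with mean one. Apply Ville's maximal inequality on a $1/T$-net of the ball, of size at most $(3ST)^d$. With probability at least $1-\delta$, we get $Z_n\le dL$ for all $n$ at all net points. Each summand is $\frac12$-Lipschitz in $\theta$, because $r_s$ and $\mu$ take values in $[0,1]$. Hence $Z_n\le dL+\frac12$ on the whole ball.

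Next, write
\[
Z_n(\theta)=\frac{\mathcal L_n(\ts)-\mathcal L_n(\theta)}2+\sum_{s\le n}\mathcal B(z_s^*,z_s),\qquad\mathcal B(z^*,z)=\frac{b(z^*)+b(z)}2-b\Big(\frac{z^*+z}2\Big).
\]
Let $D=|z-z^*|$, and let $\pm$ be the sign of $z-z^*$. Taylor's formula and Lemma~\ref{lem:sc} give
\[
\mathcal B(z^*,z)=\frac12\int_0^D\big(y\wedge(D-y)\big)\,\dot\mu(z^*\pm y)\,dy\ge\frac{\dot\mu(z^*)}{2e}\int_0^{D\wedge1}\big(y\wedge((D\wedge1)-y)\big)\,dy=\frac{\dot\mu(z^*)\psi(D)}{8e}.
\]
Put $u=\widehat\theta_n-\ts$. Since $\mathcal L_n(\widehat\theta_n)\le\mathcal L_n(\ts)$, we conclude that
\begin{equation}\label{eq:hell}
\sum_{s\le n}\sigma^2(x_s)\,\psi(\ip{x_s}{u})\le8e\big(dL+\tfrac12\big)\le\beta.
\end{equation}

It remains to remove the truncation. Let $Y=\|u\|^2_{\bH}$. The hypothesis on $c_s$ and Cauchy--Schwarz give
\[
c_s\ip{x_s}{u}^2\le\ip{x_s}{u}^2\wedge\frac Y{2\beta}\le\Big(1\vee\frac Y{2\beta}\Big)\psi(\ip{x_s}{u}).
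\]
Multiply by $a_s$, sum over $s$, and use \eqref{eq:hell} together with $\|u\|\le2S$. This yields $Y\le4+\max\{\beta,Y/2\}$. Hence $Y\le\max\{\beta+4,8\}\le2\beta$.
\end{proof}

\end{document}
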